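# Learning with criteria of higher order

Claude

*Autonomous unpublished manuscript*

This paper concerns the algebraic form of quality criteria for learning DAG models. Studený [8, Lemmas 8.3 and 8.7] proved that a criterion which is score equivalent and decomposable is an affine function of the standard imset. Our purpose is to remove the assumption of decomposability. Say that a criterion has *order* at most $k$ if it is a sum of terms each of which involves the parent sets of at most $k$ nodes. The main result, Theorem 4.1, says that for every $k$

> *the score equivalent criteria of order at most $k$ are exactly the polynomials of degree at most $k$ in the standard imset.*

The theorem also gives every score equivalent criterion a unique normal form, and it remains valid under hereditary restrictions on parent sets, such as in-degree bounds. The affine formula of [8] is the case $k=1$ without restrictions. As applications, we determine the polynomial relations satisfied by standard imsets and disprove a conjecture of Cussens, Haws and Studený [3].

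Section 1 recalls the two representations of a DAG model that are compared here, together with earlier work. Section 2 introduces the order of a criterion, and Section 3 contains the combinatorial part of the argument. The main theorem is proved in Section 4. The conjecture is treated in Section 5.

## 1 Two representations of a DAG model

Let $N$ be a set of $n\ge 2$ variables and $\mathsf{DAGS}(N)$ the collection of acyclic directed graphs over $N$.

**Parent sets**

A graph $G$ is determined by its parent sets $pa_G(i)$, $i\in N$. We identify $G$ with its set of arrows, so that $K\subseteq G$, $K\cup L$ and $|G|$ refer to arrows. The graph without arrows is denoted by $O$, and $V(G)$ is the set of non-isolated nodes of $G$. A node with a non-empty parent set is a *head*, and $hd(G)$ is the set of heads. For $a\notin Y$ and for $a\in S$ we write

$$(Y\to a)=\{y\to a:\ y\in Y\},\qquad [S,a]=(S\setminus\{a\}\to a).$$

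The graph $[S,a]$ is the *star* on $S$ with head $a$.

Markov equivalence is denoted by $G\sim H$. An arrow $a\to b$ is *covered* in $G$ if $pa_G(b)=pa_G(a)\cup\{a\}$. We use Chickering's theorem [1]: the reversal of a covered arrow yields an equivalent acyclic graph, and any two equivalent graphs are connected by a sequence of such reversals. In particular, a graph without covered arrows is alone in its equivalence class.

**Imsets**

Let $\delta_A$ be the unit vector of $\mathbb R^{\mathcal P(N)}$ indexed by $A\subseteq N$. The *standard imset* of $G$ is

$$u_G=\delta_N-\delta_\emptyset+\sum_{i\in N}\bigl(\delta_{pa_G(i)}-\delta_{\{i\}\cup pa_G(i)}\bigr).$$

One has $u_G=u_H$ iff $G\sim H$ [8, Chapter 7]. The *characteristic imset* of Hemmecke, Lindner and Studený [6] is given, for $S\subseteq N$ with $|S|\geq 2$, by

$$c_G(S)\;=\;1-\sum_{A\supseteq S}u_G(A)\;=\;\bigl|\{a\in S:\ [S,a]\subseteq G\}\bigr|. \tag{1.1}$$

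The second equality follows by substitution, and acyclicity gives $c_G(S)\in\{0,1\}$. For $|S|\le 1$ the sum $\sum_{A\supseteq S}u_G(A)$ vanishes. By Möbius inversion, each of $u_G$ and $c_G$ is therefore an affine function of the other. Thus polynomials of degree at most $k$ in $u_G$ and in $c_G$ are the same functions of $G$.

REMARK 1.1 The closest earlier results are linear. The affine formula of [8] was rewritten in terms of $c_G$ in [6]. The space of score equivalent linear objectives was described in [3, Lemma 5], where its dimension is shown to be $2^n-n-1$. Polytopes of characteristic imsets for restricted classes of graphs are studied in [9, 2]. The linear map from parent-set indicators to $c_G$, and its toric ideal, are studied for graphs with cycles in [7]. We know of no earlier description of the score equivalent criteria of a given order $k\ge 2$.

Since $u_G$ separates equivalence classes, interpolation shows that every score equivalent criterion is *some* polynomial in $u_G$. The new points are the exact degree and the normal form. They do not follow by multiplying affine formulas, because the individual terms and factors of a score equivalent criterion need not be score equivalent. $\triangle$

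## 2 Quality criteria

### 2.1 Score equivalent criteria on hereditary classes

CONVENTION 1 For every $i\in N$, fix a non-empty collection $\mathcal P_i$ of subsets of $N\setminus\{i\}$ which is closed under taking subsets. Throughout Sections 2–4,

$$\mathcal G=\{G\in\mathsf{DAGS}(N):\ pa_G(i)\in\mathcal P_i\ \text{ for all } i\in N\}.$$

Such a class is called *hereditary*. It contains all subgraphs of its members.

The basic example is $\mathsf{DAGS}(N)$. Others arise by bounding in-degrees, forbidding arrows, or requiring the underlying graph to be contained in a given one. The class need not be closed under Markov equivalence.

Fix a sample space $\prod_{i\in N}\mathsf X_i$ and a sample size. For a database $D$ and $A\subseteq N$, let $D_A$ be the database formed by the columns in $A$. A *quality criterion* on $\mathcal G$ is a real function $\mathcal Q(G,D)$ of $G\in\mathcal G$ and $D$.

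A function $f:\mathcal G\to\mathbb R$ is *score equivalent* if $f(G)=f(H)$ for all $G,H\in\mathcal G$ with $G\sim H$. A criterion is score equivalent if every function $\mathcal Q(\cdot,D)$ is.

### 2.2 Order and locality

A function $f:\mathcal G\to\mathbb R$ has *order at most $k$* if

$$f=\sum_{I\subseteq N,\ |I|\le k} f_I,$$

where $f_I(G)$ depends only on the sets $pa_G(i)$, $i\in I$. The least such $k$ is the *order* of $f$. A criterion has order at most $k$ if every function $\mathcal Q(\cdot,D)$ does.

A criterion is *local* if, for each $G\in\mathcal G$, the difference $\mathcal Q(G,D)-\mathcal Q(O,D)$ depends on $D$ only through $D_{V(G)}$.

A *decomposable* criterion in the sense of [8] has the form $\sum_i q_{i|pa_G(i)}(D_{\{i\}\cup pa_G(i)})$. It is clearly local and of order at most one. Simple structural penalties already lead beyond this class. For example, the number of immoralities is score equivalent and has order two (see Remark 4.2).

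The order can be read from the usual multilinear expansion of a set function. For any set of arrows $K$, define $m_K:\mathcal G\to\{0,1\}$ by $m_K(G)=1$ iff $K\subseteq G$. Then $m_Km_L=m_{K\cup L}$, and $m_K=0$ if $K\notin\mathcal G$. Since $\mathcal G$ is closed under subgraphs, Möbius inversion gives every $f:\mathcal G\to\mathbb R$ a unique expansion

$$f=\sum_{K\in\mathcal G}\hat f(K)\,m_K,\qquad \hat f(K)=\sum_{L\subseteq K}(-1)^{|K\setminus L|}f(L). \tag{2.1}$$

LEMMA 2.1 A function $f:\mathcal G\to\mathbb R$ has order at most $k$ iff $\hat f(K)=0$ whenever $|hd(K)|>k$. In particular, every function has order at most $n-1$.

**Proof:** The function $m_K$ depends only on the parent sets of the nodes in $hd(K)$, which gives sufficiency.

For necessity, let $|I|\le k<|hd(K)|$. Some arrow $e$ of $K$ points to a node outside $I$. In the formula for $\hat f_I(K)$, the terms indexed by $L\subseteq K\setminus\{e\}$ and by $L\cup\{e\}$ cancel. Hence $\hat f_I(K)=0$.

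The last claim holds because every acyclic graph has a node without parents. $\square$

## 3 Family systems

The *family system* of a graph $K$ is

$$fam(K)=\{\,\{i\}\cup pa_K(i):\ i\in hd(K)\,\}.$$

It records the families as sets and forgets which node of each set is the head. Put

$$\mathsf{SYS}(\mathcal G)=\{fam(K):\ K\in\mathcal G\}.$$

This collection contains the empty system $fam(O)$.

A system of subsets of $N$, each with at least two elements, is *peelable* if its members can be listed as $S_1,\dots,S_k$ so that $S_j\not\subseteq S_1\cup\dots\cup S_{j-1}$ for all $j$. The term is borrowed from the theory of hypergraphs.

OBSERVATION 3.1 Let $h_1,\dots,h_k$ be the heads of $K\in\mathsf{DAGS}(N)$, listed according to a topological ordering of $K$, and let $S_j=\{h_j\}\cup pa_K(h_j)$. Then

$$h_j\notin S_1\cup\dots\cup S_{j-1}\qquad\text{for } j=1,\dots,k. \tag{3.1}$$

In particular, $|fam(K)|=|hd(K)|$. Moreover, $\mathsf{SYS}(\mathsf{DAGS}(N))$ is the collection of all peelable systems.

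**Proof:** For $i<j$, all nodes of $S_i$ precede $h_j$ in the ordering. This gives (3.1), so the sets $S_j$ are distinct and form a peelable system.

Conversely, given a peelable list, choose $h_j\in S_j$ satisfying (3.1) and add the stars $[S_j,h_j]$ to $O$ one after another. The node $h_j$ is isolated before its star is added and has no children immediately afterwards, so no cycle arises. The heads are distinct, and therefore the resulting graph has the given family system. $\square$

The family system is not an invariant of Markov equivalence. The complete graphs on three nodes are all equivalent but have three different family systems. On the other hand, the three stars on a three-element set share one family system and are pairwise non-equivalent. Nevertheless, we shall see that the highest coefficients of a score equivalent function depend only on the family system.

### 3.1 Head exchanges

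Two graphs $K,K'\in\mathcal G$ differ by a *head exchange* if

$$K=L\cup[S,a],\qquad K'=L\cup[S,b] \tag{3.2}$$

for a graph $L$, a set $S$ and distinct $a,b\in S\setminus hd(L)$.

LEMMA 3.1 Any two graphs in $\mathcal G$ with the same family system are connected by a sequence of head exchanges within $\mathcal G$.

**Proof:** Let the graphs be $K$ and $K'$. List the heads $h_j$ and the families $S_j$ of $K'$ as in Observation 3.1, and let $g_j$ be the head of $K$ whose family is $S_j$. For $j=0,\dots,k$ put

$$K_j=\bigcup_{i\le j}[S_i,g_i]\ \cup\ \bigcup_{i>j}[S_i,h_i].$$

Then $K_k=K$ and $K_0=K'$.

We claim that $K_j\in\mathcal G$. The first union is a subgraph of $K$, and its non-isolated nodes lie in $S_1\cup\dots\cup S_j$. Add the remaining stars in increasing order of $i$. By (3.1), each $h_i$ is isolated before its star is added. Hence $K_j$ is acyclic and the nodes $g_1,\dots,g_j,h_{j+1},\dots,h_k$ are distinct. Each of these nodes therefore has the same parent set in $K_j$ as in $K$ or as in $K'$, and all other nodes have no parents. This proves the claim.

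If $g_j=h_j$ then $K_j=K_{j-1}$. Otherwise these two graphs differ by a head exchange, in which $S=S_j$ and $L$ is the union of the other $k-1$ stars. $\square$

### 3.2 Highest coefficients

A head exchange generally changes the DAG model. Its effect on the highest coefficients can, however, be written as an alternating sum over reversals of covered arrows.

LEMMA 3.2 Let $f:\mathcal G\to\mathbb R$ be score equivalent and of order at most $k$, where $k\geq 1$. If $K,K'\in\mathcal G$ have $k$ heads and $fam(K)=fam(K')$, then $\hat f(K)=\hat f(K')$.

**Proof:** Head exchanges preserve the number of heads, so by Lemma 3.1 we may assume (3.2). Then $L$ has $k-1$ heads, and neither $a$ nor $b$ is among them. Put $Z=S\setminus\{a,b\}$ and

$$M_0=L\cup(Z\to a)\cup(Z\to b),\qquad M=M_0\cup\{b\to a\},\qquad M'=M_0\cup\{a\to b\}.$$

**I.** *The graphs $M$ and $M'$ belong to $\mathcal G$.*

We have $pa_M(a)=pa_K(a)$ and $pa_M(b)=Z\subseteq pa_{K'}(b)$, while the other parent sets are those of $K$. So all parent sets of $M$ are permitted.

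Suppose that $M$ has a directed cycle. The cycle meets $\{a,b\}$ because $L$ is acyclic, and it is not contained in $\{a,b\}$. It therefore enters $\{a,b\}$ from some $z\in Z$. Follow it backwards from $z$ until it first meets $\{a,b\}$. This gives a directed path from $a$ or from $b$ to $z$. The arrows of this path point to nodes outside $\{a,b\}$, so they belong to $L$. If the path starts at $a$, it forms a cycle in $K$ together with $z\to a$. If it starts at $b$, it forms a cycle in $K'$ together with $z\to b$. Both are impossible, so $M\in\mathcal G$. The case of $M'$ is symmetric.

**II.** For $J\subseteq L$ and $Y\subseteq Z$ put

$$G_{J,Y}=J\cup(Y\to a)\cup(Y\to b)\cup\{b\to a\},$$

and let $H_{J,Y}$ be obtained from $G_{J,Y}$ by reversing $b\to a$. These are subgraphs of $M$ and $M'$, respectively, so they belong to $\mathcal G$. The parent sets of $b$ and $a$ in $G_{J,Y}$ are $Y$ and $Y\cup\{b\}$, so the reversed arrow is covered. Hence $f(G_{J,Y})=f(H_{J,Y})$. With $\sigma(J,Y)=(-1)^{|L\setminus J|+|Z\setminus Y|}$ we obtain

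$$\sum_{J,Y}\sigma(J,Y)\,f(G_{J,Y})=\sum_{J,Y}\sigma(J,Y)\,f(H_{J,Y}). \tag{3.3}$$

**III.** *The left-hand side of (3.3) is the sum of $\hat f(R)$ over all graphs $R$ such that*

$$L\subseteq R\subseteq M\quad\text{and}\quad Z\subseteq pa_R(a)\cup pa_R(b). \tag{3.4}$$

Indeed, substitute (2.1). If $R\not\subseteq M$ then $m_R(G_{J,Y})=0$ for all $J,Y$. If $R\subseteq M$ then $m_R(G_{J,Y})=1$ iff

$$J\supseteq R\cap L\quad\text{and}\quad Y\supseteq Z\cap\bigl(pa_R(a)\cup pa_R(b)\bigr).$$

The sum of $\sigma(J,Y)$ over these pairs is $1$ if the two lower bounds are $L$ and $Z$, and it is $0$ otherwise. This proves the claim. The right-hand side of (3.3) has the same description with $M'$ in place of $M$.

**IV.** The graphs $R\subseteq M_0$ contribute equally to both sides of (3.3).

Every other $R$ in (3.4) contains $b\to a$, so its heads include the $k$ nodes of $hd(L)\cup\{a\}$. By Lemma 2.1, $\hat f(R)=0$ unless $pa_R(b)=\emptyset$. In that case (3.4) forces $pa_R(a)=Z\cup\{b\}$, that is, $R=K$.

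Since $K$ does satisfy (3.4), the remaining part of the left-hand side is $\hat f(K)$. By symmetry, the remaining part of the right-hand side is $\hat f(K')$. $\square$

REMARK 3.1 For $k=1$ and $\mathcal G=\mathsf{DAGS}(N)$, Lemma 3.2 says that $\hat f([S,a])$ does not depend on $a\in S$. This case is contained in [3, Corollary 3]. The idea of testing score equivalence on two graphs in which $a$ and $b$ share their other parents comes from the proof of [8, Lemma 8.3]. $\triangle$

## 4 Standard imsets and criteria of arbitrary order

### 4.1 Products of characteristic imset components

Write $c(S)$ for the function $G\mapsto c_G(S)$ on $\mathcal G$. By (1.1),

$$c(S)=\sum_{a\in S}m_{[S,a]}. \tag{4.1}$$

For a system $\mathcal A$ put $c_{\mathcal A}=\prod_{S\in\mathcal A}c(S)$, the empty product being $1$. All these functions are score equivalent.

LEMMA 4.1 Let $S_1,\dots,S_k\subseteq N$ be sets with at least two elements, not necessarily distinct. Let $p=c(S_1)\cdots c(S_k)$ and $K\in\mathcal G$.

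**(i)** If $\hat p(K)\ne0$, then $|hd(K)|\le k$ and $V(K)=S_1\cup\dots\cup S_k$.

**(ii)** If $|hd(K)|=k$, then $\hat p(K)=1$ when $fam(K)=\{S_1,\dots,S_k\}$, and $\hat p(K)=0$ otherwise.

**Proof:** Multiplying out (4.1) shows that $\hat p(K)$ is the number of tuples $(h_1,\dots,h_k)\in S_1\times\dots\times S_k$ such that $K=\bigcup_j[S_j,h_j]$. For such a tuple, $hd(K)=\{h_1,\dots,h_k\}$ and $V(K)=\bigcup_jS_j$. This proves (i).

If $K$ has $k$ heads, then the nodes $h_j$ in such a tuple are distinct, so $S_j$ is the family of $h_j$ in $K$. Thus a tuple can exist only if $fam(K)=\{S_1,\dots,S_k\}$. In that case exactly one exists, because distinct heads have distinct families by Observation 3.1. $\square$

### 4.2 The normal form

THEOREM 4.1 Let $\mathcal Q$ be a quality criterion on a hereditary class $\mathcal G$.

**(i)** The criterion is score equivalent iff there are real numbers $t_D(\mathcal A)$ such that

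$$\mathcal Q(G,D)=\sum_{\mathcal A\in\mathsf{SYS}(\mathcal G)}t_D(\mathcal A)\prod_{S\in\mathcal A}\Bigl(1-\sum_{A\supseteq S}u_G(A)\Bigr) \tag{4.2}$$

for all $G\in\mathcal G$ and all $D$. These numbers are unique. They are integers if $\mathcal Q(\cdot,D)$ is integer-valued.

**(ii)** For every $k\ge0$ the following conditions are equivalent:

- (a) $\mathcal Q$ is score equivalent and has order at most $k$;
- (b) for every $D$, the function $\mathcal Q(\cdot,D)$ is a polynomial of degree at most $k$ in $u_G$;
- (c) the formula (4.2) holds with $t_D(\mathcal A)=0$ whenever $|\mathcal A|>k$.

**(iii)** A score equivalent criterion is local iff, for every non-empty $\mathcal A\in\mathsf{SYS}(\mathcal G)$, the number $t_D(\mathcal A)$ depends on $D$ only through $D_{\bigcup\mathcal A}$.

**Proof:** By (1.1), the product in (4.2) is $c_{\mathcal A}(G)$.

**I.** *The functions $c_{\mathcal A}$, $\mathcal A\in\mathsf{SYS}(\mathcal G)$, are linearly independent.*

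Let $f=\sum_{\mathcal A}t(\mathcal A)c_{\mathcal A}$ be a non-trivial combination. Choose a system $\mathcal B$ of the largest cardinality with $t(\mathcal B)\neq0$, and choose $K\in\mathcal G$ with $fam(K)=\mathcal B$. Then $K$ has $|\mathcal B|$ heads, and Lemma 4.1 gives $\hat f(K)=t(\mathcal B)$. Hence $f\neq 0$.

**II.** *Every score equivalent function $f$ of order at most $k$ is a linear combination of the functions $c_{\mathcal A}$ with $\mathcal A\in\mathsf{SYS}(\mathcal G)$ and $|\mathcal A|\le k$.*

We use induction on $k$. A function of order $0$ is constant. Let $k\ge1$. For $\mathcal A\in\mathsf{SYS}(\mathcal G)$ with $|\mathcal A|=k$ put

$$t(\mathcal A)=\hat f(K),\qquad\text{where } K\in\mathcal G,\ fam(K)=\mathcal A.$$

By Lemma 3.2, this does not depend on the choice of $K$. The function

$$g=f-\sum_{\mathcal A\in\mathsf{SYS}(\mathcal G),\ |\mathcal A|=k}t(\mathcal A)\,c_{\mathcal A}$$

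is score equivalent. If $K$ has more than $k$ heads, then $\hat g(K)=0$ by Lemmas 2.1 and 4.1(i). If $K$ has exactly $k$ heads, then Lemma 4.1(ii) gives

$$\hat g(K)=\hat f(K)-t(fam(K))=0.$$

By Lemma 2.1, $g$ has order at most $k-1$, and the induction hypothesis applies. If $f$ is integer-valued, then the numbers $t(\mathcal A)$ are integers by (2.1), and $g$ is again integer-valued.

**III.** Every function of the form (4.2) is score equivalent. Together with Steps I and II, applied to each $\mathcal Q(\cdot,D)$, this proves (i).

In (ii), Step II gives (a)$\Rightarrow$(c), and (c)$\Rightarrow$(b) is evident. Each component of $u_G$ is score equivalent and has order at most one. A product of at most $k$ components is therefore score equivalent and has order at most $k$. This gives (b)$\Rightarrow$(a).

**IV.** It remains to prove (iii). Let $f=\mathcal Q(\cdot,D)$ and fix $\emptyset\ne A\subseteq N$. Expand both sides of (4.2) as in (2.1) and keep the terms with $V(K)=A$. By Lemma 4.1(i),

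$$\sum_{K\in\mathcal G,\ V(K)=A}\hat f(K)\,m_K=\sum_{\mathcal A\in\mathsf{SYS}(\mathcal G),\ \bigcup\mathcal A=A}t_D(\mathcal A)\,c_{\mathcal A}.$$

By Step I, the coefficients on the left determine those on the right. For $K\ne O$ the signs in (2.1) sum to zero, so

$$\hat f(K)=\sum_{L\subseteq K}(-1)^{|K\setminus L|}\bigl(\mathcal Q(L,D)-\mathcal Q(O,D)\bigr).$$

If $\mathcal Q$ is local and $V(K)=A$, this number depends only on $D_A$. Hence so does every $t_D(\mathcal A)$ with $\bigcup\mathcal A=A$.

Conversely, $c_G(S)=0$ unless $S\subseteq V(G)$. Thus $\mathcal Q(O,D)=t_D(\emptyset)$, and $\mathcal Q(G,D)-\mathcal Q(O,D)$ involves only coefficients $t_D(\mathcal A)$ with $\mathcal A\neq\emptyset$ and $\bigcup\mathcal A\subseteq V(G)$. If these depend only on $D_{\bigcup\mathcal A}$, then $\mathcal Q$ is local. $\square$

REMARK 4.1 Let $\mathcal Q$ be decomposable and score equivalent on $\mathsf{DAGS}(N)$. By (ii), only the empty system and the systems $\{S\}$ occur in (4.2). Put

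$$s(D)=t_D(\emptyset)+\sum_{|S|\ge2}t_D(\{S\}),\qquad \tau_D(A)=\sum_{S\subseteq A,\ |S|\ge 2}t_D(\{S\}).$$

Then $\mathcal Q(G,D)=s(D)-\langle\tau_D,u_G\rangle$. Moreover, $\tau_D(A)=0$ for $|A|\le1$, and $\tau_D(A)$ depends only on $D_A$ by (iii). The substitution is invertible, so $s$ and $\tau$ are unique. This is the statement of [8, Lemma 8.7]. $\triangle$

CONSEQUENCE 4.1 The space of score equivalent functions of order at most $k$ on $\mathcal G$ has dimension

$$|\{\mathcal A\in\mathsf{SYS}(\mathcal G):\ |\mathcal A|\le k\}|.$$

The number of Markov equivalence classes which meet $\mathcal G$ is $|\mathsf{SYS}(\mathcal G)|$. Every function of these classes is a polynomial of degree at most $n-1$ in $u_G$, and this bound is attained for $\mathcal G=\mathsf{DAGS}(N)$.

**Proof:** Theorem 4.1 provides bases of the stated sizes, and the dimension of the space of all score equivalent functions is the number of classes. The degree bound follows from Lemma 2.1.

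For sharpness, let $f$ be the indicator function of $O$. It is score equivalent and $\hat f(K)=(-1)^{|K|}$ for all $K$. A directed path through all nodes has $n-1$ heads, so $f$ has order $n-1$. By Theorem 4.1(ii), it is not a polynomial of smaller degree. $\square$

For example, if $n=3$ there are $1$, $4$ and $6$ peelable systems with zero, one and two members. The total agrees with the known number $11$ of DAG models [4].

### 4.3 Polynomial relations

Introduce an indeterminate $x_S$ for every $S\subseteq N$ with $|S|\ge2$. Call a monomial *admissible* if it equals $\prod_{S\in\mathcal A}x_S$ for some $\mathcal A\in\mathsf{SYS}(\mathcal G)$. Let $\mathcal I(\mathcal G)$ be the ideal of real polynomials which vanish at $c_G$ for all $G\in\mathcal G$. Through (1.1), it describes the polynomial relations satisfied by standard imsets.

CONSEQUENCE 4.2 Every non-admissible monomial $\mu$ is congruent modulo $\mathcal I(\mathcal G)$ to a unique combination $r_\mu$ of admissible monomials. This combination has integer coefficients and strictly smaller degree than $\mu$.

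Let $\mu$ range over the non-admissible monomials which are minimal under divisibility. Then the polynomials $\mu-r_\mu$ form a Gröbner basis of $\mathcal I(\mathcal G)$ for every monomial order which refines the degree.

**Proof:** Let $\mu=x_{S_1}\cdots x_{S_k}$ be non-admissible. Then no graph in $\mathcal G$ with $k$ heads has the family system $\{S_1,\dots,S_k\}$. By Lemmas 4.1 and 2.1, the score equivalent function $c(S_1)\cdots c(S_k)$ has order at most $k-1$. Theorem 4.1 now gives the claims about $r_\mu$.

For a monomial order which refines the degree, $\mu$ is therefore the leading monomial of $\mu-r_\mu$. Every non-admissible monomial is divisible by a minimal one. So division of an element of $\mathcal I(\mathcal G)$ by the listed polynomials leaves a combination of admissible monomials. This remainder lies in $\mathcal I(\mathcal G)$ and is zero by the uniqueness in Theorem 4.1(i). $\square$

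REMARK 4.2 The three two-element subsets of a set $T=\{x,y,z\}$ do not form a peelable system. The corresponding relation on $\mathsf{DAGS}(N)$ is

$$c(xy)\,c(xz)\,c(yz)=c(T)\bigl(c(xy)+c(xz)+c(yz)-2\bigr).$$

The number of immoralities has the normal form

$$\sum_{|T|=3}c(T)\Bigl(3-\sum_{E\subset T,\ |E|=2}c(E)\Bigr).$$

Its quadratic monomials are admissible, so its order is exactly two when $n\ge3$. $\triangle$

REMARK 4.3 The argument also covers finer equivalences of the kind that arise with interventional data [5]. Partition $N$ into blocks. Call two graphs equivalent if they are Markov equivalent and agree on every arrow between different blocks. Label each family $S$ by the block $B$ of its head, and replace $c(S)$ by

$$c(S,B)=\sum_{a\in S\cap B}m_{[S,a]}.$$

This function is constant on the finer classes. Indeed, if $[S,a]\subseteq G$ and $[S,b]\subseteq H$ for equivalent graphs and $a\ne b$, then $G$ and $H$ direct the edge between $a$ and $b$ differently, so $a$ and $b$ share a block.

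For two graphs with the same labelled system, all exchanges in the proof of Lemma 3.1 stay within blocks. Hence Lemma 3.2 uses only reversals within blocks. Lemma 4.1 holds with each $h_j$ confined to its block. Theorem 4.1 therefore remains true with labelled systems and with polynomials in the functions $c(S,B)$. $\triangle$

## 5 Optimal graphs and score equivalence

In learning, what matters most about a criterion is its set of maximizers. One may therefore ask whether score equivalence is needed only there. If the maximizers of a decomposable criterion form a union of Markov equivalence classes, are they the maximizers of an affine function of $u_G$?

Conjecture 1 of [3] asserts this in polyhedral terms. The *family-variable polytope* is the convex hull of the vectors $\eta_G$, $G\in\mathsf{DAGS}(N)$, where $\eta_G(i\,|\,B)$, for $B\neq\emptyset$, is $1$ if $pa_G(i)=B$ and $0$ otherwise. The affine functions of $\eta_G$ are the functions of order at most one, so non-empty faces correspond to their sets of maximizers. The conjecture says that every face closed under Markov equivalence is defined by a score equivalent objective. It is confirmed in [3] for facets and for $n=3$.

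By Lemma 2.1, every non-empty union of equivalence classes is the set of maximizers of a score equivalent function of order at most $n-1$, namely its indicator. The next theorem shows that being a face can lower this bound by at most two in the worst case.

THEOREM 5.1 Let $n\ge5$. There is a set $\mathcal F\subseteq\mathsf{DAGS}(N)$ with the following properties.

**(i)** It is the set of maximizers of a function of order one.

**(ii)** Every graph in $\mathcal F$ is alone in its Markov equivalence class.

**(iii)** Every score equivalent function on $\mathsf{DAGS}(N)$ whose set of maximizers is $\mathcal F$ has order at least $n-3$.

**Proof:** Put $\ell=n-3$ and write $N=\{p,q\}\cup W$, where $W=\{b,v_0,\dots,v_{\ell-1}\}$. Let $\mathcal T$ consist of the acyclic graphs in which

- $p$ and $q$ have no parents, and
- the parent set of every $i\in W$ is either $\{p,q\}$ or a singleton in $W\setminus\{i\}$.

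Put $\mathcal F=\{G\in\mathcal T:\ pa_G(b)\ne\{v_0\}\}$.

**I.** The set $\mathcal F$ is defined by one condition on each parent set. It is non-empty, since all nodes of $W$ can be given the parents $p,q$. Hence it is the set of maximizers of minus the number of violated conditions. This proves (i).

**II.** No graph in $\mathcal T$ has a covered arrow. Indeed, if $j\to i$ with $j\in W$, then $j$ is the only parent of $i$, while $j$ itself has parents. If $p\to i$, then $q$ is a parent of $i$ but not of $p$, and the case $q\to i$ is symmetric. This proves (ii).

**III.** Let $v_\ell$ be an auxiliary symbol. For $\varepsilon\in\{0,1\}^\ell$, form an undirected graph $T_\varepsilon$ on $W\cup\{v_\ell\}$ as follows. Join $v_0$ to $b$. For $j=1,\dots,\ell$, join $v_j$ to $v_{j-1}$ if $\varepsilon_j=1$, and to $b$ if $\varepsilon_j=0$.

Each $v_j$ is joined to exactly one earlier member of the list $b,v_0,\dots,v_\ell$, so $T_\varepsilon$ is a tree. Direct it away from $v_\ell$, and replace the single arrow $v_\ell\to i$ by $p\to i\leftarrow q$. The result is a graph $G_\varepsilon\in\mathcal T$.

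The path from $v_\ell$ to $b$ passes through $v_0$ iff all $\varepsilon_j$ equal $1$. Therefore

$$G_\varepsilon\in\mathcal F\quad\Leftrightarrow\quad\varepsilon\ne(1,\dots,1). \tag{5.1}$$

By (1.1), $c_{G_\varepsilon}$ is a sum of contributions of the edges of $T_\varepsilon$. An edge between $i,j\in W$ contributes $\delta_{\{i,j\}}$, whatever its direction. An edge between $v_\ell$ and $i$ contributes $\delta_{\{p,i\}}+\delta_{\{q,i\}}+\delta_{\{p,q,i\}}$. Each $\varepsilon_j$ selects one of two edges, so $c_{G_\varepsilon}$ is an affine function of $\varepsilon$.

**IV.** Let $f$ be score equivalent of order $k$, with the set of maximizers $\mathcal F$. By Theorem 4.1 and Step III, the function $\varepsilon\mapsto f(G_\varepsilon)$ is a polynomial of degree at most $k$. On the other hand, (5.1) gives

$$f(G_\varepsilon)=\alpha-\beta\,\varepsilon_1\cdots\varepsilon_\ell,$$

where $\alpha$ is the maximum of $f$ and $\beta>0$. A function on $\{0,1\}^\ell$ has a unique multilinear expression, and passing to it does not raise the degree. Hence $k\ge\ell$, which proves (iii). $\square$

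CONSEQUENCE 5.1 Conjecture 1 of [3] is false for every $n\ge4$.

**Proof:** For $n\ge5$ use Theorem 5.1, since $n-3\ge2$.

For $N=\{a,b,x,z\}$, let $\mathcal F$ consist of the acyclic graphs with

$$pa(x)=\emptyset,\quad pa(z)\in\{\{a,x\},\{b,x\}\},\quad pa(a)\in\{\emptyset,\{z\}\},\quad pa(b)\in\{\emptyset,\{a,z\}\}.$$

As in Step I above, this is a face. Put $K_a=\{a\to z,\,x\to z\}$ and $K_b=\{b\to z,\,x\to z\}$. Acyclicity leaves exactly four graphs in $\mathcal F$, namely $K_a$, $K_b$ and

$$G_1=K_b\cup\{z\to a\},\qquad G_2=K_a\cup\{z\to b,\ a\to b\}.$$

None of them has a covered arrow, so $\mathcal F$ is closed under Markov equivalence. The acyclic graphs

$$H_1=K_a\cup\{z\to b\},\qquad H_2=K_b\cup\{z\to a,\ b\to a\}$$

lie outside $\mathcal F$.

The characteristic imsets of $G_1,G_2,H_1,H_2$ all take the value $1$ at $az$, $bz$ and $xz$. The other sets at which they take the value $1$ are as follows.

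| $G_1$ | $G_2$ | $H_1$ | $H_2$ |
|---|---|---|---|
| $bxz$ | $axz,\ ab,\ abz$ | $axz$ | $bxz,\ ab,\ abz$ |

Thus $c_{G_1}+c_{G_2}=c_{H_1}+c_{H_2}$. A score equivalent objective is affine in $c_G$. If it is maximal at $G_1$ and $G_2$, it is therefore also maximal at $H_1$ and $H_2$, and so it cannot define $\mathcal F$. $\square$

REMARK 5.1 The same construction shows that heredity cannot be dropped from Theorem 4.1. The class $\mathcal T$ is defined by lists of permitted parent sets and is closed under Markov equivalence, but its lists are not closed under subsets. The indicator of the condition $pa_G(b)=\{v_0\}$ is decomposable, and it is score equivalent on $\mathcal T$ by Step II. Its value at $G_\varepsilon$ is $\varepsilon_1\cdots\varepsilon_\ell$, while $u_{G_\varepsilon}$ is affine in $\varepsilon$. Hence every polynomial in $u_G$ which represents it on $\mathcal T$ has degree at least $n-3$. $\triangle$
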